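\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\begin{document}
\title{Deterministic Online Optimization with $k$ Subgradients per Round under Relative Lipschitz Continuity: the Price of an Unknown Distance to the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Optimization with $k$ Subgradients per Round}
\institute{}
\maketitle

\begin{abstract}
Savchuk, Stonyakin, Alkousa, Zabirova, Titov and Gasnikov bound the regret of online Mirror Descent for relatively Lipschitz losses in terms of global constants of a regularizer. Their method uses one subgradient of each loss. We ask how many subgradients are needed to replace these constants by the unknown Bregman distance $v\in[1,\Lambda]$ to the solution. Consider deterministic methods that compute $kT$ subgradients in $T$ rounds, at arbitrary points. For a prox-function that we construct in high dimension, no such method improves by more than a factor polynomial in $k$ on the best of $k$ constant-step Mirror Descent bounds and the trivial linear bound. Consequently, for fixed $k$ and the worst prox-function, the optimal ratio of the regret to $\sqrt{vT}$ is $\min\{\Lambda^{1/(4k)},\sqrt T\}$, up to a factor $O(\sqrt{\ln\Lambda})$. For $\Lambda=T$, a polylogarithmic ratio takes $\Theta(\ln T/\ln\ln T)$ subgradients per round. Determinism is essential: against losses fixed in advance, one subgradient at a random auxiliary point gives the ratio $O(\ln\Lambda)$ in expectation.

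\keywords{Online Optimization \and Relatively Lipschitz-Continuous Function \and Mirror Descent \and Regularization \and Lower Complexity Bound.}
\end{abstract}

\section*{Introduction}

In online optimization, a method selects points $x_1,\dots,x_T$ of a compact convex set $Q$. It must select $x_t$ before it has access to the convex loss $f_t$. Its quality is measured by
\[
Regret_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in Q}\sum_{t=1}^T f_t(x).
\]
Let $h$ be a convex, continuously differentiable prox-function on $Q$, with Bregman divergence $V(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Fix a reference point $x_0\in Q$. We call $(Q,h,x_0)$ a \emph{setup}. Every loss $f$ comes with a chosen subgradient $\nabla f(x)$ at each $x\in Q$. We use the following conditions \cite{Lu,Savchuk,Zhou}.

\begin{definition}
A convex function $f$ is $M$-relatively Lipschitz if
\[
\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}\qquad\forall x,y\in Q.
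\]
\end{definition}

\begin{definition}
A function $f$ is $\mu$-relatively strongly convex, $\mu\ge0$, if
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\mu V(y,x)\qquad\forall x,y\in Q.
\]
\end{definition}

Savchuk et al.\ \cite{Savchuk} carried the adaptive regularization of Bartlett, Hazan and Rakhlin \cite{BHR} over to these conditions. As in \cite{Titov}, they allow a single subgradient of each loss. They assume a nonnegative regularizer $d$ that is $M_d$-relatively Lipschitz and $1$-relatively strongly convex, and put $A^2=\sup_Qd$. For losses with parameters $M$ and $\mu$, their Theorem~3 bounds the regret by an absolute constant times
\begin{equation}\label{source}
\inf_{\lambda>0}\Big\{(A^2+2M_d^2)\lambda+\sum_{t=1}^T\frac{M^2}{\lambda+\mu t}\Big\}.
\end{equation}
Their Theorem~5 is the analogue for problems with a functional constraint.

The constant $A^2+2M_d^2$ describes the whole of $Q$, and it may be far larger than $v=V(x^*,x_0)$ for a solution $x^*$. Can it be replaced by $v$? Let $M=1$. Mirror Descent with constant step $1/\lambda$ has regret at most $\lambda v+T/(2\lambda)$ \cite{Lu,Zhou}. This is of order $\sqrt{vT}$ only if $\lambda$ is tuned to $v$. Suppose that we want a guarantee for all $v\in[1,\Lambda]$ at once; other values of $M$ and other intervals reduce to this case by scaling the losses and $h$. One can run a grid of step sizes in parallel, but each copy then needs a subgradient at its own iterate.

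Under the classical Lipschitz condition this expense is unnecessary. One subgradient per round gives regret $\sqrt{vT}$, up to logarithms, for the Euclidean and entropy prox-functions \cite{OP,SM}, and there are analogous results for other norms \cite{CO}. Jacobsen and Cutkosky \cite{JC} adapt to the distance with one subgradient even when subgradients grow linearly. For a known Lipschitz constant, the unavoidable loss is a factor of order $\sqrt{\ln\Lambda}$ \cite{CH,SM}. The polynomial losses in \cite{CH,MK} arise when the Lipschitz constant is unknown as well.

We show that, under the relative condition with known $M$, deterministic methods cannot in general avoid the grid.

\paragraph{The model.}
A method knows the setup, $T$ and $\mu$, and its computations are free. After selecting $x_t$, it may adaptively make \emph{calls}. A call names any $s\le t$ and any $x\in Q$, and returns $f_s(x)$ and $\nabla f_s(x)$. The method has no other information about the losses. We limit only the total number of calls.

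A loss is \emph{admissible} if it is $1$-relatively Lipschitz and $\mu$-relatively strongly convex. The \emph{profile} $R(v)$ of a method is the supremum of $Regret_T$ over all sequences of admissible losses whose sum has a minimizer $x^*$ with $V(x^*,x_0)\le v$. It is nondecreasing in $v$. For a randomized method, the sequence is fixed in advance and we take the expected regret.

\medskip
There are three main sections. Sect.~\ref{sec_lower} contains the lower bound. Sect.~\ref{sec_upper} analyses a grid method. Sect.~\ref{sec_price} compares the two. Our contributions are the following.
\begin{itemize}
\item We construct a setup on which every deterministic method with $kT$ calls satisfies
\[
R(v)\ge c_k\min\Big\{T\sqrt v,\ \min_{1\le i\le k}\Big(\lambda_iv+\frac T{\lambda_i}\Big)\Big\}\qquad\forall v\in[1,\Lambda]
\]
for some $\lambda_1,\dots,\lambda_k>0$. Here $T\ge2(k+1)$, $\mu\le1/(24\sqrt{\Lambda T})$, and $1/c_k$ is polynomial in $k$. For fixed $k$, the dimension is $O(T\ln(2\Lambda))$.
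\item For $\mu=0$ and the worst setup, we find the best deterministic value of $\sup_vR(v)/\sqrt{vT}$, up to a logarithmic factor, for every fixed budget of $\kappa\ge1$ calls per round on average. When $\Lambda=T$, it is $T^{1/(4\lfloor\kappa\rfloor)+o(1)}$. Each additional whole call improves the exponent, and a fraction of a call does not.
\item We show that the lower bound fails for randomized methods, for which one call per round gives a logarithmic ratio in expectation.
\end{itemize}

\section{A Lower Bound for Deterministic Methods with a Limited Number of Subgradients}\label{sec_lower}

Fix an integer $T$, a number $\Lambda\ge1$ and a number $\gamma$ with $2/T\le\gamma\le1$. Put $q=\lceil16/\gamma\rceil$, so that $16\le q\le17/\gamma$. We first describe one block of the setup.

A \emph{word} is an element $\omega\in\{1,\dots,q\}^T$. For $n=\lceil4q^2T\ln q\rceil$, choose unit vectors $a_\omega\in\mathbb R^n$ with $|\langle a_\omega,a_{\omega'}\rangle|\le1/q$ whenever $\omega\ne\omega'$. Such vectors exist. Indeed, for independent normalized random sign vectors, each of the fewer than $q^{2T}/2$ pairs fails with probability at most $2e^{-n/(2q^2)}\le2q^{-2T}$, by Hoeffding's inequality.

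Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Let $K$ be the convex hull of the origin and the points
\[
u_\omega=\big(1,\ a_\omega,\ (e_{\omega_1},\dots,e_{\omega_T})\big)\in\mathbb R\times\mathbb R^n\times\mathbb R^{Tq}.
\]
We write points of $K$ as $x=(r,w,y)$. They satisfy $\|w\|\le r\le1$, $y\ge0$, and $\sum_{\sigma}y_{t,\sigma}=r$ for each $t$. All norms are Euclidean. Define
\[
h_0(x)=\frac{r^2}2+\frac{\|w\|^2}2+\frac{\|y\|^2}{2(Tr+1)},
\]
which is smooth and convex for $r>-1/T$, and the linear functions
\[
z^\omega_t(x)=y_{t,\omega_t}-\frac rq,\qquad \zeta^\omega(x)=\langle a_\omega,w\rangle+\frac rq .
\]
The function $z_t^\omega$ depends only on the letter $\omega_t$, while $\zeta^\omega$ depends on the whole word.

\begin{lemma}\label{block}
Let $V_0$ be the Bregman divergence of $h_0$. Let $x=(r,w,y)$ and $x'=(r',w',y')$ lie in $K$, and put $\Delta=\sqrt{2V_0(x',x)}$. For all $\omega$ and $t$:
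\begin{enumerate}
\item[(a)] $0\le\zeta^\omega(x)\le z^\omega_t(x)+3r/q$ and $z_t^\omega(x)\le r$;
\item[(b)] $|r-r'|\le\Delta$, $\ |\zeta^\omega(x)-\zeta^\omega(x')|\le(1+1/q)\Delta$, and
\[
|z_t^\omega(x)-z_t^\omega(x')|\le\big(\sqrt{Tr}+3/2\big)\Delta;
\]
\item[(c)] $0\le h_0(x)\le3/2$ and $\langle\nabla h_0(x),x-x'\rangle\le\sqrt6\,\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The setup has one block for each dyadic scale. With $m=\lfloor\log_2\Lambda\rfloor+1$ and $\nu_j=2^{j-2}$, put
\begin{equation}\label{setup}
Q=K^m,\qquad h(x^1,\dots,x^m)=\sum_{j=1}^m\nu_jh_0(x^j),\qquad x_0=0.
\end{equation}
Its dimension is $O(\gamma^{-3}T\ln(2\Lambda))$. We have $V(x,x_0)=h(x)$ and $\sum_j\nu_j\le\Lambda$. By Lemma~\ref{block}(c) and the Cauchy--Schwarz inequality, $h$ is $\sqrt{6\Lambda}$-relatively Lipschitz.

\begin{theorem}\label{lower}
Let $k\ge1$ be an integer and $0\le\mu\le1/(24\sqrt{\Lambda T})$. On the setup \eqref{setup}, consider a deterministic method that makes at most $(1-\gamma)(k+1)T$ calls. Then there are $\lambda_1,\dots,\lambda_k>0$ such that, for all $v\in[1,\Lambda]$,
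\[
R(v)\ge\frac{\gamma^2}{1100}\min\Big\{T\sqrt{\frac v{k+1}},\ \min_{1\le i\le k}\Big(\lambda_iv+\frac T{\lambda_i}\Big)\Big\}.
\]
\end{theorem}

The budget $kT$ corresponds to $\gamma=1/(k+1)$.

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}. The loss $-\theta z_t^\omega$ rewards the point $u_\omega$ and discloses only one letter of $\omega$. For large $\theta$, Lemma~\ref{block}(b) allows its slope only where $r$ is small, so elsewhere we cover it by another affine function. The cover has two versions: one removes the reward of $u_\omega$ and the other preserves it. We arrange $k+1$ blocks so that a call sees only one cover. Some cover then stays unseen in many rounds, and we choose its version afterwards.

\begin{proof}
Let $r_j$ denote the coordinate $r$ of block $j$. Each block receives a word $\omega^j$, built during the run. Once $x_t$ is selected, $\omega^j_t$ is a letter $\sigma$ that minimizes $y_{t,\sigma}$ in block $j$ of $x_t$. Write $z_{t,j}$ and $\zeta_j$ for the functions $z_t^{\omega^j}$ and $\zeta^{\omega^j}$ applied to block $j$. Let $u_j\in Q$ equal $u_{\omega^j}$ in block $j$ and zero elsewhere. Then
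\begin{equation}\label{values}
z_{t,j}(x_t)\le0,\qquad z_{t,j}(u_j)=1-1/q,\qquad\zeta_j(u_j)=1+1/q.
\end{equation}

All losses will have the form $f_t=F_t+\mu h$, with $F_t$ convex and $\frac12$-relatively Lipschitz. They are admissible because $\mu\sqrt{6\Lambda}\le\frac12$. A point supported on block $j$ has $h\le\frac32\nu_j$. Hence $R_j:=R(2\nu_j)$ bounds the regret whenever the total loss has a minimizer supported on block $j$.

\begin{enumerate}
\item \emph{A preliminary estimate.} Fix $j$ and take $F_t=-\frac16\sqrt{\nu_j/T}\,z_{t,j}$. This function is $\frac12$-relatively Lipschitz by Lemma~\ref{block}(b), since $\sqrt{Tr}+3/2\le3\sqrt T$. The total loss has a minimizer supported on block $j$. By \eqref{values}, the method's loss is nonnegative, while the total loss of $u_j$ is at most $-\frac18\sqrt{\nu_jT}+\frac32\mu T\nu_j$. The assumption on $\mu$ gives $\frac32\mu T\nu_j\le\frac1{16}\sqrt{\nu_jT}$. Therefore
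\begin{equation}\label{basic}
R_j\ge\tfrac1{16}\sqrt{\nu_jT}\ge\tfrac32\mu T\nu_j .
\end{equation}

\item \emph{An interval for each block.} Put $L=k+1$. Call block $j$ \emph{good} if $R_j\le\frac{\gamma^2}{80}T\sqrt{\nu_j/L}$. For a good block, define
\[
\theta_j=\frac{10R_j}{\gamma T},\qquad p_j=\frac{\nu_j}{32\,\theta_j^2T},\qquad b_j=\frac{\theta_jp_j}q=\frac{\gamma\nu_j}{320\,qR_j}.
\]
By \eqref{basic}, $p_j\le256/3200<1$, so $0<b_j\le\theta_j/q$. We claim that no $L$ of the intervals $[b_j,\theta_j]$ are pairwise disjoint.

Suppose otherwise. In steps 3--5, we relabel the corresponding blocks $1,\dots,L$ from left to right, each keeping its own weight $\nu_j$ and its other data. Sums over blocks run over these $L$ blocks. With $b_0=\theta_0=0$, we have
\begin{equation}\label{sep}
b_\ell\le\frac{\theta_\ell}q,\quad\theta_\ell<b_{\ell+1}\quad(0\le\ell<L),\qquad\sum_{i=1}^L\frac{\theta_i^2}{\nu_i}\le\frac{\gamma^2}{64}.
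\end{equation}

\item \emph{A family of admissible losses.} Put $S_\ell=\sum_{i>\ell}r_i/p_i$ and $r_0=0$. Define the affine functions
\begin{align*}
\psi_{t,\ell}&=b_\ell(S_\ell-1)+\frac{4\theta_\ell}q\,r_\ell-\sum_{i>\ell}\theta_iz_{t,i},&&0\le\ell\le L,\\
\psi^-_{t,\ell}&=\psi_{t,\ell}-\theta_\ell\zeta_\ell,&&1\le\ell\le L.
\end{align*}
By Lemma~\ref{block}(a), $\psi^-_{t,\ell}\le\psi_{t,\ell}$ on $Q$. Let $F_t$ be the maximum of $L+1$ \emph{pieces}: $\psi_{t,0}$ and, for each $\ell\ge1$, either $\psi_{t,\ell}$ or $\psi^-_{t,\ell}$. Let $\nabla F_t(x)$ be the gradient of the active piece of smallest index. We show that every such $F_t$ is $\frac12$-relatively Lipschitz.

For $\ell<L$, Lemma~\ref{block}(a) and the identity $\theta_{\ell+1}/q=b_{\ell+1}/p_{\ell+1}$ give
\begin{align*}
\psi^-_{t,\ell+1}-\psi_{t,\ell}
&\ge b_{\ell+1}(S_{\ell+1}-1)+\frac{\theta_{\ell+1}}q\,r_{\ell+1}-b_\ell(S_\ell-1)-\frac{4\theta_\ell}q\\
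&=(b_{\ell+1}-b_\ell)(S_\ell-1)-\frac{4\theta_\ell}q .
\end{align*}
By \eqref{sep}, $b_\ell+4\theta_\ell/q\le5b_{\ell+1}/q\le b_{\ell+1}/2$. Thus
\begin{equation}\label{cover}
S_\ell(x)>2\quad\Longrightarrow\quad\psi^-_{t,\ell+1}(x)-\psi_{t,\ell}(x)>b_{\ell+1}/2 .
\end{equation}
So if piece $\ell$ is active at $x$, then $S_\ell(x)\le2$. This also holds for $\ell=L$, because $S_L=0$.

Let $\psi$ be piece $\ell$, active at $x$, and let $x'\in Q$. Let $\Delta_i$ be the quantity $\Delta$ of Lemma~\ref{block} in block $i$, so that $\sum_i\nu_i\Delta_i^2\le2V(x',x)$. For $i>\ell$, we have $b_\ell/p_i\le b_i/p_i=\theta_i/q$. Lemma~\ref{block}(b), the Cauchy--Schwarz inequality and \eqref{sep} now yield
\begin{align*}
\psi(x)-\psi(x')&\le\sum_{i>\ell}\theta_i\sqrt{Tr_i(x)}\,\Delta_i+2\sum_{i=1}^L\theta_i\Delta_i\\
&\le\Big(\sqrt{\frac{S_\ell(x)}{32}}+\frac\gamma4\Big)\sqrt{2V(x',x)}\le\frac12\sqrt{2V(x',x)} .
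\end{align*}

\item \emph{The choice of losses.} Put $T_1=T-\lfloor\gamma T/2\rfloor$. Since $\gamma T\ge2$, we have $\gamma T/4\le T-T_1\le\gamma T/2$. Run the method for $T_1$ rounds, and answer its calls using the provisional functions $F_t=\max_\ell\psi_{t,\ell}$. This is possible because $\psi_{t,\ell}$ involves only the letters chosen in round $t$. Whenever an answer uses the gradient of $\psi_{t,\ell}$, \emph{mark} the pair $(t,\ell)$.

At most $(1-\gamma)LT$ pairs are marked. So for some $j\in\{1,\dots,L\}$, the set
\[
U=\{t\le T_1:\ (t,j)\text{ is not marked}\}
\]
has at least $T_1-(1-\gamma)T\ge\gamma T/2$ elements. Complete all words arbitrarily, and fix the losses as follows.
\begin{itemize}
\item For $t\in U$, replace the piece $\psi_{t,j}$ of $F_t$ by $\psi^-_{t,j}$.
\item For the other $t\le T_1$, keep the provisional $F_t$.
\item For $t>T_1$, put $F_t=\frac4\gamma\sum_{i\ne j}\theta_ir_i$. This function is $\frac12$-relatively Lipschitz by Lemma~\ref{block}(b) and \eqref{sep}.
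\end{itemize}
No earlier answer changes. The piece used in it is unaltered and no other piece has increased, so it is still the active piece of smallest index. The method is deterministic, so on this fixed sequence it selects the same points $x_1,\dots,x_{T_1}$.

\item \emph{The regret.} For $t\le T_1$, \eqref{values} gives $f_t(x_t)\ge\psi_{t,0}(x_t)\ge0$. The later losses are nonnegative on $Q$. Hence the method's total loss is nonnegative.

At the point $u_j$, relations \eqref{values} and \eqref{sep} give
\begin{align*}
\psi_{t,\ell}(u_j)&\le b_\ell/p_j-\theta_j(1-1/q)\le-\theta_j+2\theta_j/q&&(\ell<j),\\
\psi_{t,\ell}(u_j)&=-b_\ell\le-\theta_j&&(\ell>j),\\
\psi_{t,j}(u_j)&\le4\theta_j/q,\qquad\psi^-_{t,j}(u_j)\le-\theta_j+4\theta_j/q .
\end{align*}
Also $F_t(u_j)=0$ for $t>T_1$. Using $q\ge16/\gamma$ and \eqref{basic}, we get
\[
\sum_{t=1}^Tf_t(u_j)\le\frac{4\theta_jT}q-\theta_j|U|+\frac32\mu T\nu_j\le-\frac{\gamma\theta_jT}4+R_j=-\frac32R_j .
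\]
Thus $Regret_T\ge\frac32R_j$.

It remains to locate a minimizer. For $x\in Q$, let $\tilde x$ be obtained by setting all blocks except $j$ to zero, and put $\rho=\sum_{i\ne j}\theta_ir_i(x)$. Since $z_{t,i}\le r_i$, every piece in use satisfies $\psi(x)\ge\psi(\tilde x)-\rho$. So $F_t(x)\ge F_t(\tilde x)-\rho$ for $t\le T_1$. On the other hand,
\[
\sum_{t>T_1}\big(F_t(x)-F_t(\tilde x)\big)\ge T\rho,\qquad h(x)\ge h(\tilde x).
\]
The total loss therefore has a minimizer supported on block $j$, and $Regret_T\le R_j$. As $0<R_j<\infty$, this is a contradiction. The claim of step~2 follows.

\item \emph{The step sizes.} Among the intervals of good blocks, select one with the smallest right endpoint. Record that endpoint, discard all intervals containing it, and repeat. The selected intervals are pairwise disjoint, so the process stops after at most $k$ steps. Hence there are $\tau_1,\dots,\tau_k>0$ such that the interval of every good block contains some $\tau_i$. Put $\lambda_i=1/(40\tau_i)$.

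Given $v\in[1,\Lambda]$, choose $j$ with $2\nu_j\le v<4\nu_j$. Then $R(v)\ge R_j$. If $j$ is not good, then $R_j\ge\frac{\gamma^2}{160}T\sqrt{v/L}$. If $j$ is good, then $b_j\le\tau_i\le\theta_j$ for some $i$. These two inequalities give
\[
R_j\ge\frac{\gamma\nu_j\lambda_i}{8q}\ge\frac{\gamma^2}{544}\,\lambda_iv,\qquad R_j\ge\frac{\gamma}{400}\,\frac T{\lambda_i}.
\]
Averaging them completes the proof. \qed
\end{enumerate}
\end{proof}

\begin{remark}
The example satisfies the assumptions of \cite[Theorems 3 and 5]{Savchuk}. Take $d=h$, so that $A^2+2M_d^2\le14\Lambda$. As the constraint, take $g=(h-\frac32\Lambda)/\sqrt{6\Lambda}$, which is relatively Lipschitz, relatively strongly convex and nonpositive on $Q$. Calls to $g$ say nothing about the losses, so they may be unlimited. The regret on all the sequences above is positive.

The restriction on $\mu$ is natural. Once $v$ is of order $1/(\mu^2T)$ or larger, the bound $(1+\ln T)/\mu$ from \cite[Theorem 2]{Savchuk} is already $O(\sqrt{vT}\ln T)$.
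\end{remark}

\begin{remark}
Theorem~\ref{lower} does not depend on how ties between pieces are broken. It remains true if a call also returns the germ of the loss at the query point.

To see this, let $N$ be the budget. Subtract from each piece $(t,\ell)$ with $\ell\ge1$ an offset, drawn independently and uniformly from a finite set of more than $NLT$ numbers in $[0,b_1/2]$. Step~3 survives by \eqref{cover}, and step~5 is unaffected. Fix all offsets except that of $(t,\ell)$. Until this piece is first active at a call, the run does not depend on its offset. So at most $N$ values of the offset produce a tie at that call. By the union bound, the offsets can be chosen so that each of these pieces, when first active at a call, is the only active piece. Each call then marks at most one new pair with $\ell\ge1$. Unmarked pieces are inactive at every call, so lowering them changes no germ.
\end{remark}

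\section{Aggregation over a Grid of Regularization Parameters}\label{sec_upper}

We now consider an arbitrary setup and write $D(x)=V(x,x_0)$. Algorithm~\ref{alg} runs $k$ copies of dual averaging and mixes their iterates.

Its ingredients are known. Adaptation through experts of different scales appears in \cite{FKMS}. The weight update is Mirror Descent with a weighted entropy and a correction term, as in \cite{BDHN,CLW}. An extra penalty on the iterates that cancels unbounded second-order terms is used in \cite{JC}. What we need in addition is a bound on the losses of the copies that involves no norm (Lemma~\ref{segment} in Appendix~B).

\begin{algorithm}[ht]
\caption{Dual Averaging over a Grid of Regularization Parameters.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda_1\ge\dots\ge\lambda_k>0$; $\beta=1$ (deterministic mode) or $\beta=2k$ (randomized mode).
\STATE $Q_i:=\{x\in Q: D(x)\le T^2/\lambda_i^2\}$, $\ \eta_i:=\lambda_i/(10\beta T)$, $\ \pi_{1,i}:=\lambda_i/\sum_j\lambda_j$.
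\FOR{$t=1,\dots,T$}
\STATE For each $i$, let $x_t^i$ minimize $\Phi^i_t(x)=\sum_{s<t}\langle c^i_s,x\rangle+\lambda_i(1+t/T)D(x)$ over $Q_i$.
\STATE Select $x_t:=\sum_i\pi_{t,i}x^i_t$.
\IF{the mode is deterministic}
\STATE $c^i_t:=\nabla f_t(x^i_t)$ and $\delta_{t,i}:=f_t(x^i_t)$ for all $i$.
\ELSE
\STATE Set all $c^j_t$ and $\delta_{t,j}$ to zero. Independently draw a uniform index $i$, a uniform $\tau\in[0,1]$ and a fair coin.
\STATE On heads, $c^i_t:=\beta\nabla f_t(x^i_t)$.
\STATE On tails, $\delta_{t,i}:=\beta\langle\nabla f_t(x_0+\tau(x^i_t-x_0)),x^i_t-x_0\rangle$.
\ENDIF
\STATE $l_{t,i}:=\delta_{t,i}+\lambda_iD(x^i_t)/T$ for all $i$.
\STATE $\pi_{t+1,i}:=\pi_{t,i}\exp(\eta_i(\alpha_t-l_{t,i}))$, with $\alpha_t$ such that $\sum_i\pi_{t+1,i}=1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The deterministic mode makes $k$ calls per round. The randomized mode makes one.

\begin{theorem}\label{upper}
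Let $f_1,\dots,f_T$ be convex, $1$-relatively Lipschitz and fixed in advance. In either mode of Algorithm~\ref{alg}, for every $i$ and every $u\in Q_i$,
\[
\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le2\lambda_iD(u)+\frac{\beta T}{\lambda_i}\Big(20k+10\ln\frac{\lambda_1}{\lambda_k}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{The Price of an Unknown Distance to the Solution}\label{sec_price}

In this section $\mu=0$ and $\Lambda\ge2$. The two theorems first show that a grid of $k$ parameters nearly reproduces every nontrivial guarantee that a deterministic method can give on all setups with $kT$ calls.

\begin{corollary}
Let $T\ge2(k+1)$ and $\gamma=1/(k+1)$. Suppose that a deterministic method with at most $kT$ calls has, on the setup \eqref{setup}, a profile with
\[
R(v)<\frac{T\sqrt v}{1100(k+1)^{5/2}}\qquad\forall v\in[1,\Lambda].
\]
Then, for suitable $\lambda_1,\dots,\lambda_k$, the deterministic mode of Algorithm~\ref{alg} has on every setup a profile of at most $1100(k+1)^2(20k+5\ln\Lambda)R(v)$ for all $v\in[1,\Lambda]$.
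\end{corollary}
\begin{proof}
The assumption excludes the first term of the minimum in Theorem~\ref{lower}. Hence
\[
\min_i(\lambda_iv+T/\lambda_i)\le1100(k+1)^2R(v)\le T\sqrt v .
\]
Move each $\lambda_i$ to the nearest point of $[\sqrt{T/\Lambda},\sqrt T]$. This does not increase $\lambda_iv+T/\lambda_i$ for any $v\in[1,\Lambda]$. After sorting, $\lambda_1/\lambda_k\le\sqrt\Lambda$. The minimizing index satisfies $v\le T^2/\lambda_i^2$, so Theorem~\ref{upper} applies. \qed
\end{proof}

Following Carmon and Hinder \cite{CH}, we measure adaptivity by a worst-case ratio. For real $\kappa\ge1$, put
\[
P_\kappa(T,\Lambda)=\sup_{\text{setups}}\ \inf_{\text{methods}}\ \sup_{1\le v\le\Lambda}\frac{R(v)}{\sqrt{vT}},
\]
where the infimum is over deterministic methods with at most $\kappa T$ calls. Staying at $x_0$ gives $R(v)\le T\sqrt{2v}$, so $P_\kappa\le\sqrt{2T}$.

\begin{corollary}\label{price}
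Let $k=\lfloor\kappa\rfloor$, $\gamma=1-\kappa/(k+1)$ and $T\ge2/\gamma$. Then
\[
\frac{\gamma^2}{1100}\min\Big\{\Lambda^{1/(4k)},\sqrt{\frac T{k+1}}\Big\}\le P_\kappa(T,\Lambda)\le3\sqrt{20k+5\ln\Lambda}\ \Lambda^{1/(4k)} .
\]
In particular, as $T\to\infty$:
\begin{enumerate}
\item for fixed $\kappa$, $P_\kappa(T,T)=T^{1/(4\lfloor\kappa\rfloor)+o(1)}$;
\item for $\kappa=\kappa(T)$, $P_\kappa(T,T)$ is bounded by a power of $\ln T$ if and only if $\kappa=\Omega(\ln T/\ln\ln T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the lower bound, take the $\lambda_i$ of Theorem~\ref{lower} and put $v_i=T/\lambda_i^2$. Then
\[
\frac{\lambda_iv+T/\lambda_i}{\sqrt{vT}}=\sqrt{\frac v{v_i}}+\sqrt{\frac{v_i}v}\ge\exp\Big(\frac12|\ln v-\ln v_i|\Big).
\]
The segment $[0,\ln\Lambda]$ cannot be covered by $k$ open intervals of length $(\ln\Lambda)/k$. So some $v\in[1,\Lambda]$ has $|\ln v-\ln v_i|\ge(\ln\Lambda)/(2k)$ for all $i$. This proves the lower bound.

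For the upper bound, put
\[
B=\Lambda^{1/(4k)},\quad H=\beta(20k+5\ln\Lambda),\quad v_i=B^{4i-2},\quad\lambda_i=\sqrt{HT/v_i}.
\]
If $HB^2>T$, staying at $x_0$ gives a ratio of at most $\sqrt{2H}\,B$. Otherwise, for $v\in[1,\Lambda]$, choose $i$ with $B^{-2}\le v/v_i\le B^2$. Then $v\le Tv_i/H=T^2/\lambda_i^2$. Since $\lambda_1/\lambda_k\le\sqrt\Lambda$, Theorem~\ref{upper} gives $R(v)\le2\lambda_iv+HT/\lambda_i$. In both cases,
\begin{equation}\label{ratio}
R(v)\le3\sqrt H\,B\sqrt{vT}\qquad\forall v\in[1,\Lambda].
\end{equation}
Taking $\beta=1$ proves the upper bound, and item 1 follows.

For item 2, note that $P_\kappa$ is nonincreasing in $\kappa$. Sufficiency follows by using $\min\{\lfloor\kappa\rfloor,\lceil\ln T\rceil\}$ copies. Conversely, suppose that $P_\kappa(T,T)\le(\ln T)^C$. We may assume that $k':=\lceil\kappa\rceil\le\ln T$. For large $T$, the lower bound with budget $k'$ gives $T^{1/(4k')}\le1100(k'+1)^2(\ln T)^C$. Hence $k'=\Omega(\ln T/\ln\ln T)$. \qed
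\end{proof}

\begin{corollary}\label{random}
On every setup there is a randomized method with at most one call per round such that $R(v)\le28\lceil\ln\Lambda\rceil\sqrt{vT}$ for all $v\in[1,\Lambda]$. Here the losses are fixed in advance and the regret is taken in expectation.
\end{corollary}
\begin{proof}
Apply \eqref{ratio} with $k=\lceil\ln\Lambda\rceil$ and $\beta=2k$. Then $B\le e^{1/4}$ and $H\le50k^2$. \qed
\end{proof}

\section*{Conclusions}

We examined how far the global constant in \eqref{source} can be localized. On the setup \eqref{setup} with $\mu=0$, that bound is $O(\sqrt{\Lambda T})$, which exceeds $\sqrt{vT}$ by a factor of at most $O(\Lambda^{1/2})$. With one subgradient per loss and $T\ge\max\{4,\sqrt\Lambda\}$, no deterministic method brings this factor below order $\Lambda^{1/4}$. With a fixed number $k$ of subgradients, the exponent is exactly $1/(4k)$, and a grid of $k$ regularization parameters attains it.

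The lower bound concerns a specially constructed prox-function in high dimension, and particular setups such as the Euclidean one are easier. By Corollary~\ref{random}, it does not extend to randomized methods that query auxiliary points. For integer budgets, the bounds on the price differ by $\sqrt{\ln\Lambda}$ and a polynomial in $k$, and we leave this gap open.

\section*{Appendix A. Proof of Lemma \ref{block}}

(a) The inequalities are linear, so it suffices to check them at the points that generate $K$. At the origin all terms vanish. At $u_\omega$ we have $\zeta^\omega=1+1/q$ and $z_t^\omega=1-1/q$. At $u_{\omega'}$ with $\omega'\ne\omega$ we have $0\le\zeta^\omega\le2/q$ and $-1/q\le z_t^\omega\le1$.

(b) Put $s=Tr+1$ and $\xi=y/s$, and define $s'$ and $\xi'$ in the same way. The function $\|y\|^2/(2s)$ has gradient $\xi$ in $y$ and derivative $-\|\xi\|^2/2$ in $s$. Its Bregman divergence is therefore $s'\|\xi'-\xi\|^2/2$, and
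\begin{equation}\label{div}
\Delta^2=(r-r')^2+\|w-w'\|^2+s'\|\xi-\xi'\|^2 .
\end{equation}
The first two bounds follow. For the third, write
\[
y'-y=\min\{s,s'\}(\xi'-\xi)+(s'-s)\xi'',
\]
where $\xi''=\xi'$ if $s'\ge s$ and $\xi''=\xi$ otherwise. All coordinates of $\xi''$ lie in $[0,1/T]$, and $\min\{s,s'\}\le\sqrt{ss'}$. Hence
\[
|y'_{t,\sigma}-y_{t,\sigma}|\le\sqrt s\,\sqrt{s'}\,\|\xi'-\xi\|+|r'-r|\le\sqrt{Tr+2}\ \Delta .
\]
It remains to note that $\sqrt{Tr+2}+1/q\le\sqrt{Tr}+3/2$ for $q\ge16$.

(c) We have $\|y\|^2\le Tr^2$. This gives $h_0\le3/2$ and $\|\xi\|^2\le1/T$. From $y-y'=(s-s')\xi+s'(\xi-\xi')$ we obtain
\[
\langle\nabla h_0(x),x-x'\rangle=\Big(r+\frac T2\|\xi\|^2\Big)(r-r')+\langle w,w-w'\rangle+s'\langle\xi,\xi-\xi'\rangle .
\]
Since $s'\le2T$, the right side is at most
\[
\tfrac32|r-r'|+\|w-w'\|+\sqrt2\,\sqrt{s'}\,\|\xi-\xi'\|\le\sqrt6\,\Delta,
\]
by \eqref{div} and the Cauchy--Schwarz inequality. \qed

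\section*{Appendix B. Proof of Theorem \ref{upper}}

Relative Lipschitz continuity directly bounds $f(x)-f(x_0)$ in terms of $V(x_0,x)$. The algorithm controls $D(x)=V(x,x_0)$, with the arguments in the other order. The next lemma handles this difference.

\begin{lemma}\label{segment}
Let $f$ be convex and $1$-relatively Lipschitz, and let $x\in Q$. Put $x(\tau)=x_0+\tau(x-x_0)$ and $\phi(\tau)=\langle\nabla f(x(\tau)),x-x_0\rangle$ for $\tau\in[0,1]$. Then
\[
\int_0^1\phi\,d\tau=f(x)-f(x_0),\qquad\phi\ge-\sqrt{2D(x)},\qquad\int_0^1\phi^2\,d\tau\le4D(x).
\]
\end{lemma}
\begin{proof}
For $\tau<\tau'$, the difference $f(x(\tau'))-f(x(\tau))$ lies between $(\tau'-\tau)\phi(\tau)$ and $(\tau'-\tau)\phi(\tau')$. So $\phi$ is nondecreasing and has the stated integral. Relative Lipschitz continuity at $x_0$ gives $\phi(0)\ge-\sqrt{2D(x)}$. This proves the second claim. It also shows that the negative part of $\phi$ contributes at most $2D(x)$ to the last integral.

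Put $G(\tau)=D(x(\tau))$. Then $V(x_0,x(\tau))=\tau G'(\tau)-G(\tau)=\tau^2(G(\tau)/\tau)'$. Relative Lipschitz continuity at $x(\tau)$ gives $\tau\phi(\tau)\le\sqrt{2V(x_0,x(\tau))}$. Hence
\[
\max\{\phi(\tau),0\}^2\le2\,(G(\tau)/\tau)'.
\]
Since $G(\tau)/\tau\to G'(0)=0$ as $\tau\to0$, the positive part also contributes at most $2D(x)$. \qed
\end{proof}

We now prove Theorem~\ref{upper}. Let $\mathbb E_t$ be the expectation conditional on the first $t-1$ rounds, and put $D_{t,j}=D(x^j_t)$.

\begin{enumerate}
\item \emph{The estimates.} Adding the same number to all $\delta_{t,j}$ only shifts $\alpha_t$. So in the deterministic mode we may assume that $\delta_{t,j}=f_t(x^j_t)-f_t(x_0)$. In both modes, Lemma~\ref{segment} then gives
\[
\mathbb E_t\delta_{t,j}=f_t(x^j_t)-f_t(x_0),\quad\delta_{t,j}\ge-\beta\sqrt{2D_{t,j}},\quad\mathbb E_t\delta_{t,j}^2\le4\beta D_{t,j}.
\]
Since $D_{t,j}\le T^2/\lambda_j^2$, it follows that
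\begin{equation}\label{moments}
\eta_jl_{t,j}\ge-1,\qquad\eta_j\,\mathbb E_tl_{t,j}^2\le\eta_j(8\beta+2)D_{t,j}\le\frac{\lambda_j}TD_{t,j}.
\end{equation}

\item \emph{The weights.} We have $e^{-z}\le1-z+z^2$ for $z\ge-1$, and $e^{-z}\ge1-z$ for all $z$. Therefore
\[
\pi_{t,j}\big(1-\eta_jl_{t,j}+\eta_j^2l_{t,j}^2\big)\ge\pi_{t,j}e^{-\eta_jl_{t,j}}=\pi_{t+1,j}e^{-\eta_j\alpha_t}\ge\pi_{t+1,j}(1-\eta_j\alpha_t).
\]
Divide by $\eta_j$ and sum over $j$ and $t$. Substituting $\alpha_t=l_{t,i}+\eta_i^{-1}\ln(\pi_{t+1,i}/\pi_{t,i})$, we obtain
\begin{align*}
\sum_t\Big(\sum_j\pi_{t,j}\big(l_{t,j}-\eta_jl_{t,j}^2\big)-l_{t,i}\Big)&\le\frac1{\eta_i}\ln\frac1{\pi_{1,i}}+\sum_j\frac{\pi_{1,j}}{\eta_j}\\
&\le\frac{10\beta T}{\lambda_i}\Big(\ln\frac{k\lambda_1}{\lambda_k}+k\Big).
\end{align*}
Take expectations, and use \eqref{moments} and the convexity of $f_t$:
\begin{equation}\label{master}
\mathbb E\sum_t\Big(f_t(x_t)-f_t(x^i_t)-\frac{\lambda_i}TD_{t,i}\Big)\le\frac{10\beta T}{\lambda_i}\Big(\ln\frac{k\lambda_1}{\lambda_k}+k\Big).
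\end{equation}

\item \emph{One copy.} Write $c^i_t=\chi_t\nabla f_t(x^i_t)$, where $\chi_t\ge0$, $\mathbb E_t\chi_t=1$ and $\mathbb E_t\chi_t^2=\beta$. Let $x\in Q_i$. The optimality of $x^i_t$ gives $\Phi^i_t(x)\ge\Phi^i_t(x^i_t)+\lambda_iV(x,x^i_t)$. Relative Lipschitz continuity gives $\langle c^i_t,x^i_t-x\rangle\le\lambda_iV(x,x^i_t)+\chi_t^2/(2\lambda_i)$. Hence
\[
\Phi^i_t(x)+\langle c^i_t,x\rangle\ge\Phi^i_t(x^i_t)+\langle c^i_t,x^i_t\rangle-\frac{\chi_t^2}{2\lambda_i}.
\]
The left side equals $\Phi^i_{t+1}(x)-\lambda_iD(x)/T$. Take $x=x^i_{t+1}$ for $t<T$ and $x=u$ for $t=T$. Summing, and using $\Phi^i_1(x^i_1)\ge\lambda_iD_{1,i}/T$, we get
\[
\sum_t\Big(\langle c^i_t,x^i_t-u\rangle+\frac{\lambda_i}TD_{t,i}\Big)\le2\lambda_iD(u)+\sum_t\frac{\chi_t^2}{2\lambda_i}.
\]
Taking expectations and using the subgradient inequality gives
\begin{equation}\label{copy}
\mathbb E\sum_t\Big(f_t(x^i_t)-f_t(u)+\frac{\lambda_i}TD_{t,i}\Big)\le2\lambda_iD(u)+\frac{\beta T}{2\lambda_i}.
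\end{equation}
\end{enumerate}
Adding \eqref{master} and \eqref{copy} and using $\ln k\le k-1$ proves the theorem. \qed

\end{document}
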